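\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Randomized Block-Diagonal Preconditioning\\ at a Rate Independent of the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study parallel block minimization in which the coordinates are randomly repartitioned among $K$ workers in every round. For regression with the Laplace kernel we prove a linear convergence rate that depends on $K$ alone. It holds for every data set, every sample size $n$, every dimension, every bandwidth and every ridge parameter, including zero. In contrast, even the best static partitioning can need a number of rounds proportional to $n$. We then determine the exact dependence on $K$ whenever the dimension is fixed or $K\ge n^{\Omega(1)}$: the worst-case number of rounds is $\Theta(K^2\log(1/\epsilon))$. This upper bound holds for all convex losses, without smoothness or strong convexity, and in the remaining regime it loses only a factor $(\log_K n)^{3/2}$. Finally, we characterize the matrices on which repartitioning converges at a rate that is uniform over diagonal regularizers, and show that they include all Mat\'ern kernel matrices of non-integer order.
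\end{abstract}

\section{Introduction}

We consider the problem of minimizing
\begin{equation}
f(x)=\frac12x^\top Hx+\sum_{i=1}^n\psi_i(x_i),\qquad x\in\R^n,
\label{eq:obj}
\end{equation}
with $K$ parallel workers, where $H\succ0$ and each $\psi_i$ is proper, closed and convex. When $H$ is a kernel matrix, \eqref{eq:obj} is the dual of regularized empirical risk minimization. It covers ridge regression, interpolation, logistic regression and support vector machines without offset. Block-separable methods such as CoCoA \cite{jaggi} give each worker a block of coordinates, let it minimize over that block, and average the results.

Ioannou et al.\ \cite{syscd} observed that such methods become much faster when the blocks are redrawn in every round. Mendler-D\"unner and Lucchi \cite{source} analyzed this \emph{repartitioning}. For a quadratic with Hessian $Q$ they showed that the expected error contracts by a factor $1-\rho$ per round, where
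\begin{equation}
\rho=\frac1K\lambda_{\min}\big(\E[Q_\cP^{-1}]\,Q\big)
\label{eq:rho}
\end{equation}
and $Q_\cP$ is the block-diagonal part of $Q$ under a random partitioning $\cP$. They evaluated $\rho$ analytically on two model matrices and numerically on real data, where it was far larger than its static counterpart. This leaves the main question unanswered: is there a learning problem for which $\rho$ is guaranteed to be large, whatever the data are?

In this work we show that there is. Let $H_{ij}=\exp(-\|z_i-z_j\|_2)$ be the Laplace kernel matrix of arbitrary distinct points $z_1,\dots,z_n\in\R^d$. The bandwidth is absorbed into the points. For blocks of size at least two we prove
\begin{align*}
1/\rho&\le C K^{16}&&\text{for least squares,}\\
1/\rho&\le K^2\min\{C(\log_Kn)^{3/2},\,C_d\}&&\text{for all convex $\psi_i$,}
\end{align*}
where $C$ is an absolute constant and $C_d$ depends only on $d$. The first bound contains no parameter of the problem at all, although $H$ can be arbitrarily close to singular. In the second bound the exponent $2$ is optimal. Static partitioning admits no such guarantee: already for equally spaced points in an interval, every static partitioning has $1/\rho\ge Kn$.

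The first bound comes from a criterion that applies to every positive definite matrix and is both necessary and sufficient. We also verify the criterion for the smoother Mat\'ern kernels of Gaussian process regression, with a constant that depends on the order and the dimension.

\section{Background}

We first review what is known about $\rho$, and then the techniques on which our analysis builds.

\subsection{Rates for Random Blocks}

The quantity \eqref{eq:rho} also governs sequential block Gauss--Seidel with uniformly random blocks. The general bound of Qu et al.\ \cite{sdna} is of order $\lambda_{\min}(Q)/(K\max_iQ_{ii})$. Tu et al.\ \cite{tu17} showed that random blocks can beat every fixed partitioning by an unbounded factor, using multiples of the identity plus a constant matrix. Their earlier bounds for kernel matrices \cite{tu16} depend on the ridge parameter.

Sharper bounds are known when blocks are drawn from a determinantal point process \cite{mutny} or the problem is first randomly rotated \cite{dy}. They replace the condition number by a ratio of tail eigenvalues, which is still unbounded over data sets. Rathore et al.\ \cite{rathore} obtain a guarantee free of the condition number for Gaussian process regression. It assumes polynomial spectral decay, is sublinear, and concerns the leading eigenspace. For the hinge loss, the known linear rates rest on instance-dependent error bounds such as Hoffman constants \cite{hsieh,ma}.

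\subsection{Techniques}

Theorem~\ref{thm:quad} adapts to quadratic optimization the local-to-global argument of \emph{spectral independence} \cite{alo,clv} and its converse \cite{ajkpv}. The main work lies in verifying its hypothesis. For the Laplace kernel we do so with multiplier inequalities of the kind used for complete Pick kernels \cite{am}. The Mat\'ern result is related to the screening effect, which Sch\"afer et al.\ \cite{sso} quantify for roughly equally spaced points. We make no spacing assumption.

For general losses we split a descent direction into sign-consistent pieces with two nonzero entries, an idea from monotropic programming \cite{rock} that has also been used for support vector machines \cite{ls}. The new element is a bound on the total energy of the pieces. Its proof uses random ball partitions \cite{ccggp}, softened as in \cite{ln}, and Gaussian projections \cite{jl}.

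\section{Method}

\subsection{Notation}

Throughout, $K\ge2$ and $b=n/K\ge2$ are integers. A partitioning $\cP=\{\cP_1,\dots,\cP_K\}$ splits $[n]$ into blocks of size $b$. For $Q\succ0$ and $S\subseteq[n]$, we write $Q_S^+$ for the inverse of the principal submatrix $Q_{SS}$, padded with zeros to size $n\times n$. The symbol $\Diag$ denotes the diagonal part of a matrix or the diagonal matrix of a vector, $\circ$ is the entrywise product, and $\|v\|_H^2=v^\top Hv$. The minimizer of $f$ is $x^\star$, and $f^\star=f(x^\star)$. Data points are always distinct.

\subsection{Block Minimization with Dynamic Partitioning}

The method starts from any $x_0$ with $f(x_0)<\infty$.

\begin{quote}
\textbf{Algorithm 1.} In round $t=0,1,2,\dots$:
\begin{enumerate}
\item Draw a uniformly random partitioning $\cP$.
\item For each $j\in[K]$ in parallel, compute $\Delta_j=\argmin\{f(x_t+\Delta):\supp\Delta\subseteq\cP_j\}$.
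\item Set $x_{t+1}=x_t+\frac1K\sum_j\Delta_j$.
\end{enumerate}
\end{quote}

For quadratics the update is $x_t-\frac1KQ_\cP^{-1}\nabla f(x_t)$, the method of \cite{source}. In general it is CoCoA with averaging and repartitioning.

Let $S$ be a uniformly random set of $b$ indices. We define $\rho$ as the largest number in $[0,1]$ such that
\begin{equation}
f(x)-\E\min_{\supp\Delta\subseteq S}f(x+\Delta)\ \ge\ \rho\,(f(x)-f^\star)\qquad\text{whenever }f(x)<\infty.
\label{eq:gain}
\end{equation}
Convexity gives $f(x_{t+1})\le\frac1K\sum_jf(x_t+\Delta_j)$, and therefore
\begin{equation}
\E f(x_t)-f^\star\le(1-\rho)^t\,(f(x_0)-f^\star).
\label{eq:rate}
\end{equation}
If each worker attains only a fraction of its optimal decrease, $\rho$ is multiplied by that fraction.

For a quadratic with Hessian $Q$, condition \eqref{eq:gain} reads $\E[Q_S^+]\succeq\rho Q^{-1}$. Since $\E[Q_\cP^{-1}]=K\,\E[Q_S^+]$, this agrees with \eqref{eq:rho}. We then write $\rho(Q)$.

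\section{Convergence Analysis}
\label{sec:conv}

We begin with arbitrary quadratics, specialize to kernel matrices, and then treat general convex losses. The proofs are given in the appendix.

\subsection{Quadratic Functions}

The following quantity takes the place of the condition number.

\begin{definition}[Dependence index]
For $Q\succ0$, let $\chi(Q)$ be the smallest number such that $Q_T^+\preceq\chi(Q)\Diag(Q_T^+)$ for all $T\subseteq[n]$.
\end{definition}

We always have $1\le\chi(Q)\le n$. Informally, $\chi(Q)$ counts how many coordinates can be jointly essential to a near-singularity of $Q$. It ignores how severe that singularity is.

\begin{theorem}
\label{thm:quad}
Let $Q\succ0$, let $m\ge\chi(Q)$ be an integer, and assume $b\ge2m$. Then
\[
(2K)^{-m}\ \le\ \inf_{\lambda\in[0,\infty)^n}\rho\big(Q+\Diag(\lambda)\big)\ \le\ \frac1{(K-1)\,\chi(Q)}.
\]
\end{theorem}

Thus, for fixed $K$ and large blocks, repartitioning has a uniform rate on a family of matrices and all their diagonal regularizations exactly when $\chi$ is bounded on the family.

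\subsection{Kernel Matrices}

To bound $\chi$ for the Laplace kernel we use the following inequality. It shows that the kernel dominates a matrix that has nonnegative entries, vanishes on a prescribed set, and retains half of each conditional variance on its diagonal.

\begin{lemma}
\label{lem:square}
Let $H$ be a Laplace kernel matrix and $N\subseteq[n]$. Put $H_\parallel=HH_N^+H$ and $H_\perp=H-H_\parallel$. Then
\[
\sum_{m\ge0}H_\parallel^{\circ2m}\circ H_\perp^{\circ2}\ \preceq\ 4H .
\]
\end{lemma}

\begin{theorem}
\label{thm:laplace}
Every Laplace kernel matrix, of any size and in any dimension, satisfies $\chi(H)\le16$. Consequently, if $b\ge32$, then for all $\lambda\in[0,\infty)^n$,
\[
\rho\big(H+\Diag(\lambda)\big)\ge(2K)^{-16}.
\]
\end{theorem}

For $b<32$ we have $\log_Kn\le6$, and Theorem~\ref{thm:general} below gives $1/\rho=O(K^2)$. So $1/\rho=O(K^{16})$ holds for every block size.

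The Laplace kernel is the Mat\'ern kernel of order $1/2$. The phenomenon persists for smoother kernels, including the common orders $3/2$ and $5/2$.

\begin{theorem}
\label{thm:matern}
For every non-integer $\nu>0$ and every $d$ there is an integer $m=m(\nu,d)$ with the following property. Every Mat\'ern kernel matrix $H$ of order $\nu$ on points in $\R^d$, with any length scale, satisfies $\chi(H)\le m$. Hence $\rho(H+\Diag(\lambda))\ge(2K)^{-m}$ for all $\lambda\in[0,\infty)^n$ whenever $b\ge2m$.
\end{theorem}

\subsection{General Convex Losses}

We return to the Laplace kernel and allow arbitrary $\psi_i$. The only moves that we can now control are those that keep every coordinate between $x_i$ and $x_i^\star$. We build them by matching the positive entries of $\alpha=x^\star-x$ with its negative entries.

\begin{definition}[Plan]
A \emph{plan} for $\alpha\in\R^n$ consists of numbers $\pi_{ij}=\pi_{ji}\ge0$ for $i,j\in[n]$, which vanish unless $\alpha_i\alpha_j<0$, and numbers $\pi_{i0}\ge0$, such that $\sum_{j=0}^n\pi_{ij}=|\alpha_i|$ for all $i$. Given symmetric lengths $\ell_{ij}\in[0,1]$, and with $\ell_{i0}=1$, its costs are
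\[
U_\ell(\pi)=\sum_{i,j=1}^n\pi_{ij}^2\ell_{ij},\qquad
V_\ell(\pi)=\sum_{i=1}^n\sum_{j,j'=0}^n\pi_{ij}\pi_{ij'}\min\{\ell_{ij},\ell_{ij'}\}.
\]
\end{definition}

Note that $U_\ell\le V_\ell$. The relevant lengths are $\delta_{ij}=1-H_{ij}$, which form a metric. A worker can carry out the move for a matched pair whenever it holds both coordinates, which happens with probability about $K^{-2}$. The two costs control the variance of the resulting step.

\begin{lemma}
\label{lem:step}
Let $\Gamma\ge1$. Suppose that every $\alpha$ has a plan with $U_\delta(\pi)\le\Gamma\|\alpha\|_H^2$ and $V_\delta(\pi)\le K\Gamma\|\alpha\|_H^2$. Then $\rho\ge1/(13\Gamma K^2)$ for every choice of the $\psi_i$.
\end{lemma}

Such plans exist even when $\|\alpha\|_H$ is small because of cancellations among many points.

\begin{lemma}
\label{lem:plan}
For every Laplace kernel matrix on $n$ points in $\R^d$, the hypothesis of Lemma~\ref{lem:step} holds with $\Gamma=\min\{C(\log_Kn)^{3/2},C_d\}$. Here $C$ is an absolute constant and $C_d$ depends only on $d$.
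\end{lemma}

Combining the two lemmas with \eqref{eq:rate} gives the following rate.

\begin{theorem}
\label{thm:general}
Let $H$ be a Laplace kernel matrix and let the $\psi_i$ be arbitrary proper closed convex functions. With $\Gamma$ as in Lemma~\ref{lem:plan}, Algorithm~1 satisfies
\[
\E f(x_t)-f^\star\le\Big(1-\frac1{13\,\Gamma K^2}\Big)^t\,(f(x_0)-f^\star).
\]
In particular, $O(K^2\log(1/\epsilon))$ rounds give relative error $\epsilon$ if $d$ is fixed. The same is true in every dimension if $K\ge n^c$ for a fixed $c>0$.
\end{theorem}

Since $f(x)-f^\star\ge\frac12\|x-x^\star\|_H^2$, the learned predictor converges in squared kernel norm at the same rate.

\section{Effect of Randomization}

We now show that $K^2$ cannot be improved and compare with static partitioning. A static partitioning has the rate $\rho_\cP(Q)=\frac1K\lambda_{\min}(Q_\cP^{-1}Q)$.

On quadratics, upper bounds on $\rho$ or $\rho_\cP$ are lower bounds on the number of rounds (compare \cite[Proposition 3.3]{tu17}). Indeed, let $x_0-x^\star$ be an eigenvector for the eigenvalue in \eqref{eq:rho}. Then $\E[x_t-x^\star]=(1-\rho)^t(x_0-x^\star)$, and Jensen's inequality gives $\E f(x_t)-f^\star\ge(1-\rho)^{2t}(f(x_0)-f^\star)$.

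\begin{proposition}
\label{prop:lower}
The following hold for the Laplace kernel and all admissible $n$ and $K$.
\begin{enumerate}
\item[(i)] There are $n$ points on a line with $\rho(H)\le K^{-2}$.
\item[(ii)] For $z_i=i/n$, every partitioning has $\rho_\cP(H)\le1/(Kn)$.
\item[(iii)] For every data set of diameter at most one and every $\lambda\ge0$, a random static partitioning has $\E\,\rho_\cP(H+\lambda I)\le e(1+\lambda)/n$.
\end{enumerate}
\end{proposition}

By (i), Theorem~\ref{thm:general} is tight up to the factor $O(\Gamma)$. By (ii), repartitioning can beat the best static partitioning by a factor $\Omega(n/K)$. By (iii) and Theorem~\ref{thm:laplace}, for fixed $K$ and $\lambda\le1$ it beats a typical static partitioning by a factor $\Omega(n)$ on \emph{every} data set of diameter at most one.

Some restriction on the kernel is needed. For the Gaussian kernel on $n$ fixed collinear points and bandwidth tending to infinity, a multiple of $H^{-1}$ converges to $\gamma\gamma^\top$, where $\gamma$ holds the weights of the highest divided difference \cite{bu}. No entry of $\gamma$ vanishes, so $\chi(H)\to n$. Theorem~\ref{thm:quad} then rules out a rate that is uniform over data and diagonal regularizers.

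\section{Conclusion}

We have shown that on Laplace and non-integer Mat\'ern kernels, repartitioning removes the effect of conditioning altogether. The algorithm needs no knowledge of the geometry of the data and has no parameter to tune.

Our bounds count rounds, and we have not optimized the constants. Two gaps remain. When $d$ is large and $K=n^{o(1)}$, we do not know whether the factor $(\log_Kn)^{3/2}$ in Theorem~\ref{thm:general} is necessary. Theorem~\ref{thm:laplace} removes it for least squares, but with a larger exponent. Also, our proof of Theorem~\ref{thm:matern} does not cover integer orders.

\appendix

\section{Proofs for Quadratic Functions}

\subsection{Proof of Theorem~\ref{thm:quad}}

Let $T\subseteq[n]$ and $M=Q_T^+$. The Schur complement formula gives
\begin{equation}
Q_{T\setminus i}^+=M-\frac{Me_ie_i^\top M}{M_{ii}},\qquad i\in T.
\label{eq:delete}
\end{equation}

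\emph{Regularization does not increase $\chi$.} Let $t\ge0$ and $i\in T$. By the Sherman--Morrison formula and \eqref{eq:delete},
\[
(Q+te_ie_i^\top)_T^+=(1-\theta)Q_T^++\theta Q_{T\setminus i}^+,\qquad\theta=\frac{tM_{ii}}{1+tM_{ii}}.
\]
The inequality that defines $\chi$ is preserved by convex combinations. Treating one coordinate at a time, we get $\chi(Q+\Diag(\lambda))\le\chi(Q)$.

\emph{Lower bound.} By the previous step it suffices to consider $\lambda=0$. On the coordinates in $T$ we have $\Diag(M)^{-1}\preceq mM^{-1}$. Averaging \eqref{eq:delete} therefore yields
\[
\frac1{|T|}\sum_{i\in T}Q_{T\setminus i}^+\succeq\Big(1-\frac m{|T|}\Big)Q_T^+.
\]
Generate $S$ by deleting random indices from $[n]$ one at a time. Then
\[
\rho(Q)\ge\prod_{j=b+1}^n\frac{j-m}j=\prod_{j=0}^{m-1}\frac{b-j}{n-j}\ge(2K)^{-m}.
\]

\emph{Upper bound.} Let $\tilde Q=Q+\Diag(\lambda)$, and now let $M=\tilde Q^{-1}$. Let $\chi_\lambda\ge1$ be the maximum of $v^\top Mv/v^\top\Diag(M)v$, attained at $v$. Since $\tilde Q_S^+$ is a Schur complement of $M$,
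\[
v^\top\tilde Q_S^+v=\min\{w^\top Mw: w_i=v_i\text{ for }i\in S\}.
\]
Take $w_i=\xi_iv_i$, where $\xi_i=1$ on $S$ and $\xi_i=-1/(K-1)$ off $S$. The $\xi_i$ sum to zero and $\E\xi_i^2=1/(K-1)$. Hence $\E\xi_i\xi_j=-1/((K-1)(n-1))$ for $i\ne j$. The off-diagonal part of $v^\top Mv$ is nonnegative, so $\E\,w^\top Mw\le v^\top\Diag(M)v/(K-1)$. This gives $\rho(\tilde Q)\le1/((K-1)\chi_\lambda)$.

Finally, choose $T$ attaining $\chi(Q)$, set $\lambda_i=0$ on $T$, and let $\lambda_i\to\infty$ off $T$. Then $M\to Q_T^+$ and $\liminf\chi_\lambda\ge\chi(Q)$. \qed

\subsection{Proof of Lemma~\ref{lem:square}}

We add an auxiliary variable, differentiate in it, and apply the product rule. In this proof, products of kernels are pointwise, and $\preceq$ means that the difference is a positive semidefinite kernel. Such inequalities are preserved under multiplication by a positive semidefinite kernel.

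\emph{The extended kernel.} For $(z,s),(z',s')\in\R^d\times[0,\infty)$ put
\[
r=\sqrt{\|z-z'\|^2+s+s'},\qquad k=e^{-r}.
\]
Each $e^{-tr^2}$ with $t>0$ is positive semidefinite, and for $a>0$ we have the classical identity
\[
e^{-ar}=\int_0^\infty e^{-tr^2}p_a(t)\,dt,\qquad p_a(t)=\frac a{2\sqrt\pi}\,t^{-3/2}e^{-a^2/(4t)}.
\]
Thus $e^{-ar}\succeq0$. Since $p_m\le mp_1$, we also get
\begin{equation}
k^m\preceq mk,\qquad m=1,2,\dots
\label{eq:power}
\end{equation}

For $s,s'>0$ let
\[
\cB=\partial_s\partial_{s'}k=\tfrac14e^{-r}(r^{-2}+r^{-3}).
\]
On this domain $r^{-1}=\int_0^\infty e^{-ar}da\succeq0$. Hence $\cB\succeq0$, and
\begin{equation}
(1-k)\,\cB=\tfrac14e^{-r}(r^{-1}+r^{-2})\int_0^1e^{-ar}\,da\ \succeq\ 0.
\label{eq:pick}
\end{equation}

Let $\Phi(z,s)$ be a feature map of $k$. It is continuous, and continuously differentiable in $s>0$, because $k$ is continuous and is smooth for $s,s'>0$. Its squared norm is $e^{-\sqrt{2s}}$.

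Let $\Pi$ be the orthogonal projection onto the span of $\{\Phi(z_j,0):j\in N\}$. Write $k=k_\parallel+k_\perp$, where the two kernels have the feature maps $\Pi\Phi$ and $(I-\Pi)\Phi$. On the points $(z_i,0)$ they equal $H_\parallel$ and $H_\perp$. Define
\[
y_m=k_\parallel^m\,k_\perp,\qquad\text{with feature map }\phi_m=(\Pi\Phi)^{\otimes m}\otimes(I-\Pi)\Phi .
\]

\emph{Two estimates.} The binomial expansion gives $(m+1)y_m\preceq k^{m+1}$, so $y_m\preceq k$ by \eqref{eq:power}. The operation $\partial_s\partial_{s'}$ preserves positive semidefiniteness, as one sees from difference quotients. Therefore
\begin{equation}
\partial_s\partial_{s'}y_m\preceq\cB.
\label{eq:each}
\end{equation}
For $s,s'>0$ we have $|k_\parallel|<1$, and $1/(1-k_\parallel)=\sum_mk_\parallel^m\succeq0$. By \eqref{eq:pick},
\begin{equation}
\sum_{m\ge0}y_m\,\cB=\frac{k_\perp}{1-k_\parallel}\,\cB=\cB-\frac{(1-k)\,\cB}{1-k_\parallel}\ \preceq\ \cB.
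\label{eq:all}
\end{equation}

\emph{The product rule.} The kernel $\partial_s\partial_{s'}(y_m^2)$ has the feature map $\partial_s\phi_m\otimes\phi_m+\phi_m\otimes\partial_s\phi_m$. Each summand has the kernel $y_m\,\partial_s\partial_{s'}y_m$. The triangle inequality, \eqref{eq:each} and \eqref{eq:all} give, for every finite $M$,
\[
\partial_s\partial_{s'}\sum_{m\le M}y_m^2\ \preceq\ 4\sum_{m\le M}y_m\,\partial_s\partial_{s'}y_m\ \preceq\ 4\sum_{m\le M}y_m\,\cB\ \preceq\ 4\,\partial_s\partial_{s'}k.
\]

Fix $\alpha\in\R^n$ and set
\[
\Theta(s,s')=\sum_{i,j}\alpha_i\alpha_j\Big(4k-\sum_{m\le M}y_m^2\Big)\big((z_i,s),(z_j,s')\big).
\]
We have shown that $\partial_s\partial_{s'}\Theta$ is a positive semidefinite kernel on $(0,\infty)$. Integrating it over $[\epsilon,R]^2$ gives $\Theta(\epsilon,\epsilon)-2\Theta(\epsilon,R)+\Theta(R,R)\ge0$. The last two terms vanish as $R\to\infty$, because $\Phi(z,R)\to0$. Letting $\epsilon\to0$ gives $\Theta(0,0)\ge0$. Now let $M\to\infty$. \qed

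\subsection{Proof of Theorem~\ref{thm:laplace}}

Let $\sigma_i^2=1/(H^{-1})_{ii}$. This is the squared distance from the $i$th feature vector to the span of all the others.

Given $\alpha\in\R^n$, apply Lemma~\ref{lem:square} with $N=\{j:\alpha_j\le0\}$. The matrix on its left-hand side has nonnegative entries and vanishes on the rows and columns in $N$. For $i\notin N$ put $c_i=(H_\perp)_{ii}\in[\sigma_i^2,1]$. The $i$th diagonal entry of that matrix is
\[
\sum_{m\ge0}(1-c_i)^{2m}c_i^2=\frac{c_i}{2-c_i}\ge\frac{\sigma_i^2}2 .
\]
Dropping the nonnegative off-diagonal terms gives $\sum_{i:\alpha_i>0}\alpha_i^2\sigma_i^2\le8\|\alpha\|_H^2$.

Adding the same inequality for $-\alpha$ gives $\Diag(H^{-1})^{-1}\preceq16H$, that is, $H^{-1}\preceq16\Diag(H^{-1})$. Principal submatrices of $H$ are again Laplace kernel matrices, so $\chi(H)\le16$. The rate follows from Theorem~\ref{thm:quad}. \qed

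\subsection{Proof of Theorem~\ref{thm:matern}}

Constants in this proof depend only on $\nu$ and $d$. Rescale the points so that the length scale is one. The norm $\|\cdot\|$ of the reproducing kernel Hilbert space is then equivalent to that of the Sobolev space $W^{s,2}(\R^d)$, where $s=\nu+d/2$. We use standard facts about this space \cite{triebel}. On $\R^d$ or on a ball, its norm is equivalent to the $L^2$ norm plus the top-order Sobolev--Slobodeckij seminorm. Since $\nu$ is not an integer, it embeds into the H\"older space $C^\nu$.

Fix a smooth function $\varphi$ supported in the unit ball with $\varphi(0)=1$, and put $\varphi_{z,t}=\varphi((\cdot-z)/t)$. We need two observations.

(a) If every point lies in at most $N$ of the supports of $v_1,\dots,v_n$, then $\|\sum_iv_i\|^2\le CN\sum_i\|v_i\|^2$. Indeed, every integrand in the norm is the square of a sum with at most $2N$ nonzero terms.

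(b) Suppose that the Taylor polynomial of $v$ of degree $\lfloor\nu\rfloor$ at $y$ is zero, that $t\le1$, and that $\|z-y\|_2\le4t$. Then $\|\varphi_{z,t}v\|\le C\|v\|$. To see this, note that $t^{-\nu}v(z+t\,\cdot)$ is bounded by $C\|v\|$ on the ball of radius two, by the H\"older embedding. It also has the same top-order seminorm as $v$. So its product with $\varphi$ has norm at most $C\|v\|$. Scaling back preserves the seminorm and multiplies the $L^2$ norm by $t^s\le1$.

Let $u_i$ be the function of least norm that equals $\sigma_i=(H^{-1})_{ii}^{-1/2}$ at $z_i$ and vanishes at the other data points. Then $\|u_i\|=1$. For a large constant $A$, let $R_i$ be the infimum of the radii $t$ for which some function of norm at most $A$, supported in the closed ball $B(z_i,t)$, agrees with $u_i$ on the data. The function $\varphi_{z_i,1}u_i$ shows that $R_i\le1$, and H\"older continuity shows that $R_i>0$. Choose such a function $\tilde u_i$ supported in $B(z_i,2R_i)$.

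We claim that these balls have bounded overlap. Given the claim, (a) yields for every $c\in\R^n$
\[
c^\top H^{-1}c\le\Big\|\sum_i\frac{c_i}{\sigma_i}\tilde u_i\Big\|^2\le C\sum_ic_i^2(H^{-1})_{ii}.
\]
The same holds for every subset of the data, which proves the theorem.

To prove the claim, let $p$ exceed by one the dimension of the polynomials of degree at most $\lfloor\nu\rfloor$. Suppose a point $x$ lies in very many of the balls, and let $E_1$ be the set of their centers. Given $E_j$ with diameter $\Delta_j>0$, cover it by a bounded number of sets of diameter at most $\Delta_j/16$. Let $E_{j+1}\subseteq E_j$ be the part with the most points. Pick a point of $E_j$ at distance at least $\Delta_j/4$ from $E_{j+1}$, and relabel it $z_j$. If $|E_1|$ exceeds a suitable constant, this can be done for $j=1,\dots,p+1$.

Take $y\in E_{p+2}$ and put $t_j=\|z_j-y\|_2$. Then $t_{j+1}\le t_j/4$, so the balls $B(z_j,t_j/2)$ are disjoint. Keep $p$ of them that do not contain $x$. For these, $t_j/2<\|x-z_j\|_2\le2R_j$, and hence $t_j/4<R_j\le1$.

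The Taylor polynomials at $y$ of the $p$ corresponding functions $u_j$ are linearly dependent. Dividing a dependence by its largest coefficient gives an index $i$ and a function $v=u_i-\sum_{j\ne i}\theta_ju_j$, with $|\theta_j|\le1$, whose Taylor polynomial at $y$ is zero. By (b), $\varphi_{z_i,t_i/4}\,v$ has norm at most $Cp$. It agrees with $u_i$ on the data, because its support avoids the other selected points. If $A\ge Cp$, this gives $R_i\le t_i/4$, a contradiction. \qed

\section{Proofs for General Convex Losses}

\subsection{Proof of Lemma~\ref{lem:step}}

Fix $x$ with $f(x)<\infty$. Let $\pi$ be the assumed plan for $\alpha=x^\star-x$, and let $\varepsilon_i$ be the sign of $\alpha_i$. With $e_0=0$, define
\[
\gamma_{ij}=\varepsilon_i\pi_{ij}(e_i-e_j),\qquad\beta_i=\sum_{j=0}^n\gamma_{ij}.
\]
For $i,j\ge1$ we have $\gamma_{ij}=\gamma_{ji}$ and $\|\gamma_{ij}\|_H^2=2\pi_{ij}^2\delta_{ij}$.

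The inner product $(e_i-e_j)^\top H(e_i-e_{j'})$ equals $\delta_{ij}+\delta_{ij'}-\delta_{jj'}$ if $j,j'\ge1$, and $\delta_{ij}$ if $j'=0$. By the triangle inequality it is at most $2\min\{\delta_{ij},\delta_{ij'}\}$. Hence $\sum_i\|\beta_i\|_H^2\le2V_\delta(\pi)$.

Let $p_1=1/K$ and $p_2=\frac{b(b-1)}{n(n-1)}\ge\frac1{2K^2}$, and set
\[
Y(S)=\frac1{p_1}\sum_{i\in S}\gamma_{i0}+\frac1{p_2}\sum_{\{i,j\}\subseteq S}\gamma_{ij}.
\]
This vector is supported on $S$ and has mean $\alpha$. Its $i$th entry lies between $0$ and $\alpha_i/p_2$.

\emph{Variance.} Let $S'$ arise from $S$ by exchanging a random element for a random non-element. This Markov chain has spectral gap $n/(b(n-b))\ge1/b$ \cite{ds}. Hence
\[
\E\|Y-\alpha\|_H^2\le\tfrac b2\,\E\|Y(S)-Y(S')\|_H^2\le2b\,\E\|Y(R\cup\{i\})-Y(R)\|_H^2,
\]
where $i$ is uniform and $R$ is a uniform set of $b-1$ other indices.

Given $i$, the last difference equals $\gamma_{i0}/p_1+\sum_{j\in R}\gamma_{ij}/p_2$. Each $j\ne i$ lies in $R$ with probability $p_2/p_1$, so the mean is $\beta_i/p_1$. Sampling without replacement has no more variance than sampling with replacement, so the variance is at most $\sum_{j\ge1}\|\gamma_{ij}\|_H^2/(p_1p_2)$. Therefore
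\[
\E\|Y-\alpha\|_H^2\le\frac{4V_\delta(\pi)}{p_1}+\frac{4U_\delta(\pi)}{p_2}\le12\,\Gamma K^2\|\alpha\|_H^2 .
\]

\emph{Descent.} Put $\theta=1/(13\Gamma K^2)\le p_2$. Then $\E\|\theta Y\|_H^2\le\theta\|\alpha\|_H^2$. Each $\theta Y_i$ lies between $0$ and $\alpha_i$ and has mean $\theta\alpha_i$. So convexity gives $\E\psi_i(x_i+\theta Y_i)\le(1-\theta)\psi_i(x_i)+\theta\psi_i(x_i^\star)$. Consequently
\[
\E f(x+\theta Y)-f(x)\le\theta\Big(\alpha^\top Hx+\tfrac12\|\alpha\|_H^2+\sum_i\big(\psi_i(x_i^\star)-\psi_i(x_i)\big)\Big)=\theta\,(f^\star-f(x)).
\]
This is \eqref{eq:gain} with $\rho=\theta$. \qed

\subsection{Proof of Lemma~\ref{lem:plan}}

We first bound the cost of a plan for points in $\R^D$ by a kernel built from random partitions (Steps 1 and 2). We then compare that kernel with $H$ in two ways (Steps 3 and 4). Put
\[
L=2\sqrt D,\qquad B=(1+2L)^2,\qquad\tau=\frac1{2\sqrt B}.
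\]

\paragraph{Step 1: soft random partitions.}
Let centers arrive in $\R^D$ as a homogeneous Poisson process in space and time. Assign each point of $\R^D$ to the earliest center within distance $1/2$. The resulting cells $A$ have diameter at most one. The partition is locally finite, and its law is invariant under rigid motions. With $\epsilon=\tau/(4D)$, define
\[
\phi_A(w)=\min\{1,\operatorname{dist}(w,A^c)/\epsilon\},\qquad\phi=\sum_A\phi_A\in[0,1].
\]

We have $\phi(w)=1$ if the earliest center within distance $1/2+\epsilon$ of $w$ is within distance $1/2-\epsilon$. This event has probability $\big(\frac{1-2\epsilon}{1+2\epsilon}\big)^D\ge1-\tau$.

Almost everywhere, at most one $\nabla\phi_A$ is nonzero. Its norm is at most $1/\epsilon$, and it vanishes where $\phi=1$. By rotation invariance, the derivatives in a fixed unit direction $v$ satisfy
\[
\E\sum_A|\partial_v\phi_A|\le\frac\tau{\epsilon\sqrt D}=2L,\qquad\E\sum_A|\partial_v\phi_A|^2\le\frac\tau{\epsilon^2D}=\frac{4L^2}\tau .
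\]
Integrating along segments and using stationarity, we get for $h=\|w-w'\|$
\begin{equation}
\E\sum_A|\phi_A(w)-\phi_A(w')|\le2Lh,\qquad\E\sum_A|\phi_A(w)-\phi_A(w')|^2\le\frac{4L^2h^2}\tau .
\label{eq:lip}
\end{equation}

The kernel $\kappa(h)=\E\sum_A\phi_A(w)\phi_A(w')$ is positive semidefinite and vanishes for $h>1$. By \eqref{eq:lip}, $0\le\kappa(0)-\kappa(h)\le\min\{1,Lh,2L^2h^2/\tau\}$. Hence
\begin{equation}
J:=\int_0^\infty\frac{\kappa(0)-\kappa(h)}{h^2}\,dh\le L\Big(2+\log\frac2\tau\Big)=O(L\log B).
\label{eq:J}
\end{equation}

\paragraph{Step 2: a cheap plan in $\R^D$.}
Let $w_i\in\R^D$ be finitely many points with weights $\alpha_i$, and put
\[
\ell_{ij}=\min\{1,\|w_i-w_j\|\},\qquad W(r)=\sum_{i,j}\alpha_i\alpha_j\,\kappa(\|w_i-w_j\|/r)\ge0 .
\]
We show that a plan $\pi$ minimizing $V_\ell$ satisfies
\begin{equation}
V:=V_\ell(\pi)\le\frac{128B}{\log B}\int_0^1W(r)\,dr.
\label{eq:transport}
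\end{equation}

\emph{Duality.} Discard the indices with $\alpha_i=0$. Let $\varepsilon_i$ be the sign of $\alpha_i$, and call $i,j$ \emph{opposite} if $\varepsilon_i\ne\varepsilon_j$. Put
\[
a_i(r)=\sum_{j\ge0:\ \ell_{ij}>r}\pi_{ij},\qquad\mu_i(h)=\int_0^ha_i(r)\,dr.
\]
Then $V=\sum_i\int_0^1a_i^2$, so $V_\ell$ is a convex quadratic form. Each $\mu_i$ is nondecreasing and is constant for $h\ge1$.

The derivatives of $V_\ell/2$ in $\pi_{ij}$ and $\pi_{i0}$ are $\mu_i(\ell_{ij})+\mu_j(\ell_{ij})$ and $\mu_i(1)$. The optimality conditions give multipliers $v_i$ with
\begin{equation}
v_i\le\mu_i(1),\qquad v_i+v_j\le\mu_i(\ell_{ij})+\mu_j(\ell_{ij})\ \text{ for opposite }i,j,\qquad\sum_i|\alpha_i|v_i=V.
\label{eq:kkt}
\end{equation}
The last identity follows from complementary slackness and the homogeneity of $V_\ell$. We will drive the positive parts of the $v_i$ to zero, one scale at a time, by subtracting combinations of the $\phi_A$.

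\emph{Tolerances.} Fix $r_0\in[1,B]$ and let $r_l=r_0B^{-l}$. Set $u_{i,0}=t_{i,0}=\mu_i(r_0)$, and for $l\ge1$ set
\[
u_{i,l}=\mu_i(r_l)+L\sum_{m=1}^{l-1}\frac{r_l}{r_m}u_{i,m},\qquad t_{i,l}=\tau t_{i,l-1}+u_{i,l}.
\]
After dividing the $l$th terms by $\sqrt{r_l}$, both recursions are convolutions. Their feedback coefficients sum to at most $L/(\sqrt B-1)=1/2$ and $\tau\sqrt B=1/2$, respectively. So each recursion increases the $\ell_2$ norm by at most a factor of two. Monotonicity of $\mu_i$ on the disjoint intervals $[r_l,2r_l]$, followed by Hardy's inequality $\int_0^\infty\mu_i(h)^2h^{-2}dh\le4\int_0^\infty a_i^2$, gives
\begin{equation}
\sum_{i,l}\frac{t_{i,l}^2}{r_l}\le16\sum_{i,l}\frac{\mu_i(r_l)^2}{r_l}\le32\sum_i\int_0^\infty\frac{\mu_i(h)^2}{h^2}\,dh\le128\,V.
\label{eq:tol}
\end{equation}
In particular $t_{i,l}\to0$ as $l\to\infty$.

\emph{Induction over scales.} Starting from $v^0=v$, we construct deterministic vectors $v^l$ such that
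\begin{align}
v_i^l&\le t_{i,l},\label{eq:I1}\\
v_i^l+v_j^l&\le\mu_i(h)+\mu_j(h)+L\sum_{m=1}^l\frac h{r_m}(u_{i,m}+u_{j,m})\quad\text{for opposite $i,j$, where }h=\|w_i-w_j\|.\label{eq:I2}
\end{align}
For $l=0$ both follow from \eqref{eq:kkt}.

Let $l\ge1$ and dilate the random partition of Step 1, together with its functions $\phi_A$, by $r_l$. If opposite points $w_i,w_j$ lie in one cell $A$, then $h\le r_l$, and \eqref{eq:I2} gives $v_i^{l-1}+v_j^{l-1}\le u_{i,l}+u_{j,l}$. Therefore the half-lines
\[
\{c\in\R:\ v_i^{l-1}-\varepsilon_ic\le u_{i,l}\},\qquad w_i\in A,
\]
have a common point. Let $c_A$ be the common point closest to zero. If $c_A\ne0$, then $|c_A|=v_i^{l-1}-u_{i,l}\le t_{i,l-1}$ for some $w_i\in A$. Hence
\begin{equation}
\sum_Ac_A^2\le\sum_it_{i,l-1}^2 .
\label{eq:coef}
\end{equation}
Define
\[
v_i^l=v_i^{l-1}-\varepsilon_i\,\E\sum_Ac_A\phi_A(w_i).
\]
Then $v_i^l\le\E[(1-\phi(w_i))\,t_{i,l-1}+\phi(w_i)\,u_{i,l}]\le t_{i,l}$, which is \eqref{eq:I1}.

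For \eqref{eq:I2}, let $\varepsilon_i=1$, $\varepsilon_j=-1$ and $d_A=\phi_A(w_i)-\phi_A(w_j)$. The sum $v_i+v_j$ changes by $-\E\sum_Ac_Ad_A$. If $d_A>0$, then $w_i\in A$ and $-c_A\le u_{i,l}-v_i^{l-1}$. If $d_A<0$, then $w_j\in A$ and $c_A\le u_{j,l}-v_j^{l-1}$. By stationarity, $\E\sum_A(d_A)_+$ and $\E\sum_A(d_A)_-$ have a common value $q$, and \eqref{eq:lip} gives $q\le\min\{1,Lh/r_l\}$. Thus
\[
v_i^l+v_j^l\le(1-q)(v_i^{l-1}+v_j^{l-1})+q\,(u_{i,l}+u_{j,l}).
\]
The right-hand side of \eqref{eq:I2} is nonnegative, so this completes the induction.

\emph{Summation.} At scale $l$, the sum $\sum_i|\alpha_i|v_i$ decreases by $\E\sum_Ac_A\sum_i\alpha_i\phi_A(w_i)$. By the Cauchy--Schwarz inequality and \eqref{eq:coef}, this decrease is at most $(\sum_it_{i,l-1}^2)^{1/2}W(r_l)^{1/2}$. The sum starts at $V$, and by \eqref{eq:I1} its limit superior is at most zero. With \eqref{eq:tol} we obtain
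\[
V\le\Big(\sum_{l\ge1}\sum_i\frac{t_{i,l-1}^2}{r_l}\Big)^{1/2}\Big(\sum_{l\ge1}r_lW(r_l)\Big)^{1/2}\le(128BV)^{1/2}\Big(\sum_{l\ge1}r_lW(r_l)\Big)^{1/2}.
\]
So $V\le128B\sum_{l\ge1}r_lW(r_l)$. Averaging over $\log r_0$ uniform in $[0,\log B]$ proves \eqref{eq:transport}.

\paragraph{Step 3: fixed dimension.}
Take $D=d$ and $w_i=z_i$, so that $\delta_{ij}\le\ell_{ij}$. The Fourier transform $\hat\kappa$ of $\kappa(\|\cdot\|)$ is radial, bounded and nonnegative. It is integrable with a finite second moment, because $\kappa(0)-\kappa(h)=O(h^2)$. The kernel $\int_0^1\kappa(\|\cdot\|/r)\,dr$ therefore has the Fourier transform
\[
\int_0^1r^d\,\hat\kappa(r\|\omega\|)\,dr\le\min\Big\{\|\hat\kappa\|_\infty,\ \|\omega\|^{-d-1}\int_0^\infty t^d\,\hat\kappa(t)\,dt\Big\}\le C_d'\,(1+\|\omega\|^2)^{-(d+1)/2}.
\]
The last function is a multiple of the Fourier transform of the Laplace kernel. Hence $\int_0^1W\le C_d''\|\alpha\|_H^2$, and \eqref{eq:transport} gives $U_\delta(\pi)\le V_\delta(\pi)\le C_d\|\alpha\|_H^2$.

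\paragraph{Step 4: arbitrary dimension.}
Double the problem by setting $\tilde H=H\oplus H$, $\tilde\alpha=(\alpha,-\alpha)$ and $\delta_{ij}=1-\tilde H_{ij}$. The entries of $\tilde\alpha$ sum to zero. A plan for $\tilde\alpha$ yields a plan for $\alpha$ if we add the mass that $i$ sends to the second copy to $\pi_{i0}$. Pairs across the copies have length one, so neither cost increases. It thus suffices to find a plan for $\tilde\alpha$.

By \eqref{eq:power}, the matrix $\tilde H-\frac12\tilde H^{\circ2}$ is positive semidefinite. It is therefore the Gram matrix of some vectors $\Psi_i$, and these satisfy $\|\Psi_i-\Psi_j\|=\delta_{ij}$.

Let $D=\lceil\log_K(4n^2)\rceil$, so that $3\le D=O(\log_Kn)$. Let $G$ be a matrix with $D$ rows and independent $\mathcal N(0,1/D)$ entries. Apply Step 2 to $\tilde\alpha$ and $w_i=G\Psi_i$. Call the resulting lengths $\ell^G$, and let $\pi^G$ be the optimal plan of least Euclidean norm. Since $\tilde\alpha$ sums to zero,
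\[
\int_0^1W(r)\,dr\le\int_0^\infty W(r)\,dr=-J\sum_{i,j}\tilde\alpha_i\tilde\alpha_j\|w_i-w_j\|.
\]
For $i\ne j$, the distance $\|w_i-w_j\|$ is distributed as $\zeta\delta_{ij}$, where $D\zeta^2$ is chi-squared with $D$ degrees of freedom. So the right-hand side has expectation $J\,\E\zeta\cdot\tilde\alpha^\top\tilde H\tilde\alpha\le2J\|\alpha\|_H^2$. By \eqref{eq:J} and \eqref{eq:transport},
\begin{equation}
\bar V:=\E\,V_{\ell^G}(\pi^G)=O(D^{3/2})\,\|\alpha\|_H^2 .
\label{eq:avg}
\end{equation}

It remains to pass from $\ell^G$ back to $\delta$. For $i\ne j$ we have $\delta_{ij}/\ell^G_{ij}\le\max\{1,\delta_{ij}/\|w_i-w_j\|\}$, and therefore
\[
\E[\delta_{ij}/\ell_{ij}^G]\le1+\sqrt{\E\zeta^{-2}}=1+\sqrt{D/(D-2)}\le3 .
\]
The Chernoff bound $\Pr[\zeta\le t]\le(\sqrt e\,t)^D$ for $t\le1$ gives $\Pr[\zeta\le1/(2K)]\le K^{-D}\le1/(4n^2)$. There are fewer than $2n^2$ pairs. So the event $\mathcal G$ that $\delta_{ij}\le2K\ell_{ij}^G$ for all pairs has probability at least $1/2$.

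Take the averaged plan $\pi=\E[\pi^G\mid\mathcal G]$. By convexity,
\[
V_\delta(\pi)\le2K\,\E[V_{\ell^G}(\pi^G)\mid\mathcal G]\le4K\bar V .
\]
By the Cauchy--Schwarz inequality,
\[
\pi_{ij}^2\delta_{ij}\le\E\big[(\pi_{ij}^G)^2\ell_{ij}^G\mid\mathcal G\big]\ \E\big[\delta_{ij}/\ell_{ij}^G\mid\mathcal G\big]\le12\,\E\big[(\pi_{ij}^G)^2\ell_{ij}^G\big].
\]
Summing over pairs gives $U_\delta(\pi)\le12\bar V$. Together with \eqref{eq:avg}, this proves the lemma with $\Gamma=C(\log_Kn)^{3/2}$. \qed

\section{Proof of Proposition~\ref{prop:lower}}

(i) Let $z_1=0$ and $z_2=h\to0$, with the other points fixed and away from $0$. Then $(H^{-1})_{11}\ge1/(1-e^{-2h})\to\infty$. The entry $(H_S^+)_{11}$ stays bounded unless $S\supseteq\{1,2\}$, and it never exceeds $(H^{-1})_{11}$. Hence $\limsup_{h\to0}\rho(H)\le\frac{b(b-1)}{n(n-1)}<K^{-2}$.

(ii) Some neighbors $i$ and $i+1$ lie in different blocks. For $v=e_i-e_{i+1}$,
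\[
\lambda_{\min}(H_\cP^{-1}H)\le\frac{v^\top Hv}{v^\top H_\cP v}=1-e^{-1/n}\le\frac1n .
\]

(iii) Let $Q=H+\lambda I$ and $v=\mathbf 1_{\cP_1}-\mathbf 1_{\cP_2}$. All entries of $H$ are at least $1/e$, so $v^\top Q_\cP v\ge2b^2/e$. The entries of $v$ are exchangeable and sum to zero, so $\E v_iv_j\le0$ for $i\ne j$. Thus $\E\,v^\top Qv\le2b(1+\lambda)$, and $\E\rho_\cP(Q)\le e(1+\lambda)/(Kb)=e(1+\lambda)/n$. \qed

\end{document}
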